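\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\proj}{Pr}
\DeclareMathOperator{\diag}{diag}

\title{The limits of penalty adjustments in the ADMM for finding the distance between ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how much adjustments of the penalty parameter can accelerate the alternating direction method of multipliers
(ADMM) for finding the distance between two ellipsoids. All bounds are worst-case bounds for ellipsoids with bounded
semiaxes and bounded distance between the centres, in unrestricted dimension. For every $n$ we construct one pair of
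ellipsoids on which $n$ iterations of the ADMM, started from zero, leave an error $\Omega(n^{-2})$ in the objective
function for every sequence of penalties. This order is sharp. We then consider all deterministic methods that access
the data by solving the linear system of the ADMM with arbitrary penalties and by applying arbitrary functions of either
ellipsoid's matrix, which includes exact projections. We prove that $\Theta(\varepsilon^{-1/2})$ such operations are
necessary and sufficient to find the distance within $\varepsilon$, and that one matrix factorisation is enough to attain
this order. Without the linear system the complexity is $\Theta(\varepsilon^{-1})$. If each ellipsoid has its own
penalty, and the ratio of the penalties takes $k \ge 1$ values chosen optimally in advance, the complexity is
$\varepsilon^{-1/(2k)}$ up to logarithmic factors. With an unrestricted ratio it is $O(\log(1/\varepsilon))$.
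\end{abstract}

\section{Introduction}

The speed of the alternating direction method of multipliers (ADMM) depends strongly on its penalty parameter, and many
rules for adjusting this parameter during the run have been proposed \cite{HeYangWang,XuFigueiredoGoldstein,Online}.
Rules that give different constraints different penalties have been studied as well \cite{Lozenski,PerConstraint}.

Dolgopolik \cite{Dolgopolik}, building on a method for projecting a point onto an ellipsoid \cite{JiaCaiHan}, applied the
ADMM to the problem of finding the distance between two ellipsoids. Each iteration solves a linear system that couples
the ellipsoids, and each change of the penalty requires a new factorisation of its matrix. In the experiments of
\cite{Dolgopolik} the method was much faster than its competitors, and the adjustment rule of \cite{HeYangWang} made it
faster still. For the convex problem convergence was proved without a rate. It is natural to ask how much a better rule
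could gain.

The lower bounds known to us do not answer this question. Those for the ADMM and related splitting methods
\cite{DavisYin,GiselssonBoyd}, including the recent bound on the KKT residual in \cite{ChenSun}, concern a fixed penalty
and other classes of problems. The bounds for first-order methods \cite{OuyangXu} and for the trust region problem
\cite{CarmonDuchi} allow matrix-vector products, but not linear solves. The bounds of Woodworth and Srebro
\cite{WoodworthSrebro} allow proximal steps with arbitrary parameters, but they are proved for general convex functions.
Our problem is far more special: once two Lagrange multipliers are known, it reduces to a linear system that differs from
the one solved by the ADMM in a single scalar coefficient.

The main goal of this paper is to determine the cost of this difference. First we study the ADMM itself, with the zero
starting point used in \cite{Dolgopolik}. We construct a problem in $\mathbb{R}^{2n + 3}$ on which the error in the
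objective function and the residual in the stopping criterion of \cite{Dolgopolik} stay above $c / n^2$ for $n$
iterations, even if the penalties are chosen with full knowledge of the solution (Theorem~\ref{th:ADMM}). For the
objective function this order is attained by a schedule of a known type \cite{ChambollePock,TianYuan}.

Then we allow arbitrary deterministic methods built from the same linear systems and from arbitrary functions of each of
the two matrices. We also let the ellipsoids have separate penalties $\tau_1$ and $\tau_2$. For data of bounded size and
unrestricted dimension, the number of operations needed to find the distance within $\varepsilon$ is as follows.
\begin{center}
\begin{tabular}{l l l}
\hline
Permitted linear systems & Lower bound & Upper bound \\
\hline
none & $\Omega(\varepsilon^{-1})$ & $O(\varepsilon^{-1})$ \\
$\tau_1 = \tau_2$, as in \cite{Dolgopolik} & $\Omega(\varepsilon^{-1/2})$ & $O(\varepsilon^{-1/2})$ \\
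$k \ge 1$ ratios $\tau_2 / \tau_1$, best choice in advance & $\Omega(\varepsilon^{-1/(2k)})$ &
$O(\varepsilon^{-1/(2k)} \log^2 (1/\varepsilon))$ \\
all pairs $(\tau_1, \tau_2)$ & & $O(\log(1/\varepsilon))$ \\
\hline
\end{tabular}
\end{center}
The lower bounds (Theorem~\ref{th:Lower}) are our main result. They permit any number of factorisations, whereas the
upper bound in the second row (Theorem~\ref{th:Upper}) uses only one. Thus, the linear system of the ADMM is worth
exactly a square root in complexity, and changing its penalty adds at most a constant factor.

Several of our tools are classical. The rotation argument is due to Nemirovsky and Yudin \cite{NemirovskyYudin}, the
$2 \times 2$ blocks are the normal form of a pair of projections \cite{Halmos}, and the idea of hiding a hard problem in
two individually easy parts appears in \cite{WoodworthSrebro}. The upper bounds adapt Nesterov's accelerated scheme for
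minimax problems \cite{Nesterov} and the centre of gravity method; the first and the last of them are standard. The new
ingredients are a pair of ellipsoids for which every permitted solve acts as a rational function with a distant pole, and
a single system of weights that defeats all such functions.

The paper is organised as follows. Section~\ref{sect:ADMM} deals with the ADMM. We recall the method in
Subsection~\ref{subsect:Method}, describe the common part of our constructions in Subsection~\ref{subsect:Hard}, and
analyse the method in Subsection~\ref{subsect:Analysis}. Section~\ref{sect:General} deals with arbitrary methods. They
are defined in Subsection~\ref{subsect:Model}, and the lower and upper bounds are proved in
Subsections~\ref{subsect:Lower} and \ref{subsect:Upper}.

\section{The limits of penalty adjustments: the ADMM}
\label{sect:ADMM}

Let $Q_1, Q_2$ be symmetric positive definite matrices, and let $\delta$ be the Euclidean distance between the ellipsoids
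\[
  \mathcal{E}_i = \big\{ x \in \mathbb{R}^d \bigm| \langle x - z_i, Q_i (x - z_i) \rangle \le 1 \big\},
  \quad i \in \{ 1, 2 \}.
\]
To fix the scale, we call the problem \emph{admissible} if all semiaxes are at most $1$ (that is, $Q_i \succeq I$) and
$\| z_1 - z_2 \| \le 4$. All constants denoted by $c$ or hidden in asymptotic notation are absolute. Put
\[
  z = z_2 - z_1, \quad A_i = Q_i^{-1}, \quad P = \big( A_1^{1/2}, \: - A_2^{1/2} \big), \quad
  Y = \big\{ (y_1, y_2) \in \mathbb{R}^{2d} \bigm| \| y_1 \| \le 1, \: \| y_2 \| \le 1 \big\}.
\]
The substitution $x_i = z_i + A_i^{1/2} y_i$ gives $x_2 - x_1 = z - P y$. Hence the problem is to minimise
$F(y) = \frac12 \| z - P y \|^2$ over $Y$, and the optimal value is $\delta^2 / 2$. We write $y^*$ for a minimiser. For
admissible problems $\| P \|^2 \le 2$ and $\| z - P y \| \le 6$ on $Y$.

For $\mu = (\mu_1, \mu_2) > 0$ define $M(\mu) = I + A_1 / \mu_1 + A_2 / \mu_2$. The Lagrangian dual function is
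\begin{equation} \label{eq:Dual}
  g(\mu) = \min_{y \in \mathbb{R}^{2d}} \Big\{ \| z - P y \|^2 + \sum_{i = 1}^2 \mu_i (\| y_i \|^2 - 1) \Big\}
  = \langle z, M(\mu)^{-1} z \rangle - \mu_1 - \mu_2,
\end{equation}
and $g(\mu) \le \delta^2$. The minimum is attained at $y(\mu, r)$ with $r = M(\mu)^{-1} z$, where
\[
  y(\mu, r) = \big( A_1^{1/2} r / \mu_1, \: - A_2^{1/2} r / \mu_2 \big).
\]

\subsection{The alternating direction method of multipliers}
\label{subsect:Method}

In the variables $w_i = Q_i^{1/2}(x_i - z_i)$, the iteration of \cite[Algorithms~1 and 2]{Dolgopolik} with penalty
$\tau = \tau^{(l)}$ reads
\begin{equation} \label{eq:ADMM}
\begin{split}
  w^{l + 1} &= \argmin_w \Big\{ F(w) - \langle \lambda^l, w \rangle + \frac{\tau}{2} \| w - y^l \|^2 \Big\}, \\
  y^{l + 1} &= \proj_Y \big( w^{l + 1} - \lambda^l / \tau \big), \qquad
  \lambda^{l + 1} = \lambda^l - \tau (w^{l + 1} - y^{l + 1}).
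\end{split}
\end{equation}
The projection $\proj_Y$ multiplies each of the two blocks by a scalar, and the first step is given by
\begin{equation} \label{eq:Step}
  w^{l + 1} = b + \tau^{-1} P^T M(\tau, \tau)^{-1} (z - P b), \qquad b = y^l + \lambda^l / \tau.
\end{equation}
With $S = \diag(Q_1^{1/2}, Q_2^{1/2})$, the method stops when the residual
\[
  R^l = \| S (\nabla F(w^l) - \lambda^l) \| + \| y^l - \proj_Y(y^l - \lambda^l) \| + \| w^l - y^l \|
\]
falls below a given tolerance. In this section $y^0 = \lambda^0 = 0$.

\subsection{Construction of hard problems}
\label{subsect:Hard}

Fix $n \ge 1$ and put $m = 2n$, $h = 1 / (2 m^2)$. Define a set of $2n + 2$ nodes in $[0, 1/2]$ and their weights by
\[
  T = \{ 0, h/2 \} \cup \{ h j^2 \mid 1 \le j \le m \}, \qquad
  \nu(0) = 1, \quad \nu(h/2) = 5, \quad \nu(h j^2) = 2 / j^2.
\]
The sum of the weights is less than $10$. It is essential that they do not depend on the polynomial $q$ in the following
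lemma, since $q$ will be chosen by the method.

\begin{lemma} \label{lem:Weights}
Let $q(t) = \prod_{s = 1}^m (1 + \theta_s t)$ with $\theta_s \in [0, 1]$. There exists $\psi \colon T \to \mathbb{R}$
such that $|\psi| \le \nu$ and
\begin{align}
  \sum_{t \in T} \psi(t) \frac{f(t)}{q(t)} &= 0 && \text{for all polynomials $f$ of degree at most $2n$},
  \label{eq:Null} \\
  \sum_{t \in T} \psi(t) \frac{p}{t + p} &\ge e^{- 16 n \sqrt{p}} && \text{for all } p \in (0, 1/2].
  \label{eq:Detect}
\end{align}
In particular, $\sum_{t \in T} \psi(t) = 0$.
\end{lemma}

\begin{proof}
Let $\omega(t) = (1 - 2t/h) \prod_{j = 1}^m (1 - t / (h j^2))$, and define $\psi$ at each node as the residue of
$q(t) / (t \omega(t))$ at that node. The polynomial $t \omega(t)$ has degree $m + 2$. Therefore the residues of
$f(t) / (t \omega(t))$ sum to zero, which is \eqref{eq:Null}. Taking $f = q$ gives $\sum \psi(t) = 0$.

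Clearly, $\psi(0) = 1$. At $t = h j^2$ one has $q(t) \le e^{m t} = e^{j^2 / (2m)}$ and
\[
  |t \omega'(t)| = (2 j^2 - 1) \prod_{i \ne j} \Big| 1 - \frac{j^2}{i^2} \Big|
  = (2 j^2 - 1) \frac{(m - j)! \, (m + j)!}{2 (m!)^2}.
\]
Moreover,
\[
  \frac{(m!)^2}{(m - j)! \, (m + j)!} = \prod_{i = 1}^j \Big( 1 - \frac{j}{m + i} \Big) \le e^{- j^2 / (2m)}.
\]
Hence $|\psi(h j^2)| \le 2 / (2 j^2 - 1) \le 2 / j^2$. Since the values of $\psi$ sum to zero, one also has
$|\psi(h/2)| \le 1 + \pi^2 / 3 < 5$.

The residues of $p q(t) / (t (t + p) \omega(t))$ sum to zero as well, so the left-hand side of \eqref{eq:Detect} equals
$q(-p) / \omega(-p)$. Here $q(-p) \ge (1 - p)^m \ge e^{-2pm} \ge e^{- \sqrt{2} m \sqrt{p}}$. For $x > 0$ one has
$1 + x^2 \le e^x$ and $\prod_{j \ge 1} (1 + x^2 / j^2) = \sinh(\pi x) / (\pi x) \le e^{\pi x}$. Consequently,
\[
  \omega(-p) = (1 + 4 p m^2) \prod_{j = 1}^m \Big( 1 + \frac{2 p m^2}{j^2} \Big) \le e^{(2 + \pi \sqrt{2}) m \sqrt{p}}.
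\]
It remains to note that $\sqrt{2} + 2 + \pi \sqrt{2} < 8$.
\end{proof}

We now attach a small block to every node, and add coordinates that make a prescribed pair of multipliers optimal. Let
$B_1(t), B_2(t) \preceq I$, $t \in T$, be positive definite matrices of a common order $\beta \in \{ 1, 2 \}$. Let
$\mu \in (0, 1]^2$, $\mu_- = \min_i \mu_i$, and $\mu_+ = \max_i \mu_i$. Write $\mathbb{R}^d = V_0 \oplus V_1$, where
$V_0 = \bigoplus_{t \in T} \mathbb{R}^{\beta}$ and $\dim V_1 \ge 1$. The block of a vector $x$ at the node $t$ is denoted
by $x(t)$, and $e_1$ is the first coordinate vector of $\mathbb{R}^{\beta}$. On $V_0$ define
\[
  B_i = \bigoplus_{t \in T} B_i(t), \quad M_0 = I + \frac{B_1}{\mu_1} + \frac{B_2}{\mu_2}, \quad
  u(t) = \sqrt{\frac{\mu_- \nu(t)}{20}} \, e_1, \quad r_0 = M_0^{-1} u.
\]
Since $\langle r_0, B_i r_0 \rangle / \mu_i \le \langle u, M_0^{-1} u \rangle \le \| u \|^2 \le \mu_- / 2$, the numbers
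$\gamma_i = 1 - \langle r_0, B_i r_0 \rangle / \mu_i^2$ lie in $[1/2, 1]$. Choose a unit vector $e \in V_1$ and put
\begin{equation} \label{eq:Problem}
  A_i = B_i \oplus \frac{\gamma_i \mu_i^2}{\mu_+^2} I, \qquad z_1 = 0, \qquad
  z_2 = z = u + \Big( \mu_+ + \frac{\gamma_1 \mu_1 + \gamma_2 \mu_2}{\mu_+} \Big) e.
\end{equation}
Finally, let $\varphi(t) = \langle e_1, M_0(t)^{-1} e_1 \rangle$, where $M_0(t)$ is the block of $M_0$ at $t$.

\begin{lemma} \label{lem:Pair}
Problem \eqref{eq:Problem} is admissible, and $\mu_+^2 \le \delta^2 \le \mu_+^2 + \mu_- / 2$. Let $q$ and $\psi$ be as in
Lemma~\ref{lem:Weights}. Let $D$ multiply the block at $t$ by $\sqrt{1 + \psi(t) / \nu(t)}$ and act as the identity on
$V_1$. Then $D$ commutes with $A_1$ and $A_2$, and the following statements hold true.
\begin{enumerate}
\item[(i)] If $\| x(t) \|^2 = \nu(t) f(t) / q(t)$ on $T$ for a polynomial $f$ of degree at most $2n$, then
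$\| D x \| = \| x \|$.
\item[(ii)] The problem with $z$ replaced by $D z$ is admissible, and its distance $\delta'$ satisfies
\[
  (\delta')^2 \ge \delta^2 + \frac{\mu_-}{20} \sum_{t \in T} \psi(t) \varphi(t).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
One has $A_i \preceq I$ and $\| z \|^2 \le 1/2 + 9$, so the problem is admissible. The vector $r = r_0 + \mu_+ e$
satisfies $M(\mu) r = z$ and $\langle r, A_i r \rangle = \mu_i^2$. Thus both blocks of $y = y(\mu, r)$ have norm $1$, and
$z - P y = r$. By \eqref{eq:Dual} one gets $\delta^2 \le \| r \|^2 = g(\mu) \le \delta^2$. The bounds on $\delta$ follow,
since $\| r_0 \| \le \| u \|$.

The operator $D$ is scalar on every block, so it commutes with $A_i$. In (i) one has
$\| D x \|^2 - \| x \|^2 = \sum \psi(t) f(t) / q(t) = 0$. In particular, $\| D z \| = \| z \|$. Replacing $z$ by $Dz$
changes $g(\mu) = \delta^2$ by $(\mu_- / 20) \sum \psi(t) \varphi(t)$, and (ii) follows from weak duality.
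\end{proof}

\subsection{Analysis of the method}
\label{subsect:Analysis}

\begin{theorem} \label{th:ADMM}
There exists $c > 0$ such that for every $n \ge 1$ there is an admissible problem in $\mathbb{R}^{2n + 3}$, with
$1 \le \delta \le 2$, that has the following property. For all positive penalties
$\tau^{(0)}, \ldots, \tau^{(n - 1)}$, iteration \eqref{eq:ADMM} started from zero satisfies $R^l \ge c / n^2$ for
$1 \le l \le n$. Moreover,
\begin{equation} \label{eq:ADMMLower}
  \| z - P y \|^2 - \delta^2 \ge \frac{c}{n^2}
\end{equation}
for every $y \in Y$ whose blocks $y_i$ are linear combinations of $w_i^l$, $y_i^l$, $\lambda_i^l$, $1 \le l \le n$.
\end{theorem}

\begin{proof}
Apply construction \eqref{eq:Problem} with $\beta = 1$, $\dim V_1 = 1$, and
\[
  \mu_1 = \frac{1}{16 n^2}, \quad \mu_2 = 1, \quad B_1(t) = \mu_1 + t, \quad B_2(t) = 1 - B_1(t).
\]
Then $1 \le \delta \le 2$ and
\[
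  \varphi(t) = \frac{1}{3 - \mu_1} \cdot \frac{p}{t + p}, \qquad
  p = \frac{\mu_1 (3 - \mu_1)}{1 - \mu_1} \le \frac{1}{4 n^2}.
\]
Take $q \equiv 1$. By \eqref{eq:Detect} and Lemma~\ref{lem:Pair} one has
$(\delta')^2 \ge \delta^2 + e^{-8} / (960 n^2)$.

We claim that the entries of each of the vectors $w_i^l$, $y_i^l$, $\lambda_i^l$ on $T$ have the form
$\sqrt{\nu(t) B_i(t)} f(t)$ with a polynomial $f$ of degree less than $l$. For $y^0$ and $\lambda^0$ this holds with
$f = 0$. If it holds for $y^l$ and $\lambda^l$, then the entries of $z - P b$ in \eqref{eq:Step} are $\sqrt{\nu(t)}$ times
a polynomial of degree at most $l$. Since $B_1 + B_2 = I$, the matrix $M(\tau, \tau)$ is scalar on $V_0$ for every
$\tau$. This proves the claim for $w^{l + 1}$. The remaining steps only take linear combinations within each of the two
blocks, which completes the induction.

Let $y$ be as in the statement. By the claim, Lemma~\ref{lem:Pair}(i) applies to $y_1$, $y_2$, and $z - P y$. Therefore
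$y' = (D y_1, D y_2)$ belongs to $Y$, and
\[
  \| z - P y \| = \| D (z - P y) \| = \| D z - P y' \| \ge \delta'.
\]
This proves \eqref{eq:ADMMLower}.

Now take $y = y^l$ and put $\widehat{y} = \proj_Y(y - \nabla F(y))$. Since $S \succeq I$, the map $\nabla F$ is
$2$-Lipschitz, and $\proj_Y$ is nonexpansive, one has $\| y - \widehat{y} \| \le 2 R^l$. The definition of the projection
gives $\langle \nabla F(y), \widehat{y} - y^* \rangle \le \langle y - \widehat{y}, \widehat{y} - y^* \rangle$. Hence
\[
  F(y) - F(y^*) \le \langle \nabla F(y), y - y^* \rangle
  \le \| y - \widehat{y} \| \big( \| \nabla F(y) \| + \| \widehat{y} - y^* \| \big) \le 16 \sqrt{2} R^l,
\]
and the bound on $R^l$ follows from \eqref{eq:ADMMLower} after decreasing $c$.
\end{proof}

\begin{remark}
Suppose that the penalty term in \eqref{eq:ADMM} is replaced by $\sum_i (\tau_i / 2) \| w_i - y_i^l \|^2$, and take
$\tau_i = \mu_i$. Then $w^1$ is the minimiser in \eqref{eq:Dual}, so $y^1 = w^1$ is an exact solution. Thus, two suitable
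penalties solve the problem of Theorem~\ref{th:ADMM} in one iteration.
\end{remark}

The order in \eqref{eq:ADMMLower} is attained by penalties of order $1/l$. This acceleration technique is known
\cite{ChambollePock,TianYuan}; we include a proof for the present form of the method.

\begin{proposition} \label{prop:Schedule}
Let $\tau^{(l)} = 10 / (l + 5)$, and let $\overline{y}$ be the average of $y^{l + 1}$, $0 \le l < n$, with weights
proportional to $l + 5$. Then $\| z - P \overline{y} \|^2 - \delta^2 \le 400 / n^2$ for every admissible problem.
\end{proposition}

\begin{proof}
Put $L(y, r) = \langle r, z - P y \rangle - \frac12 \| r \|^2$, fix $r = z - P \overline{y}$, and let
$\zeta^l = \lambda^l + P^T r$. Omit the index $l$, write $+$ for $l + 1$, and put $r^+ = z - P w^+$. By \eqref{eq:ADMM},
the vectors $- \lambda$ and $- \lambda^+$ are normal to $Y$ at $y$ and $y^+$, and
$P^T r^+ = - \lambda^+ + \tau (y^+ - y)$. In particular, $\langle y^+ - y, \lambda - \lambda^+ \rangle \ge 0$ and
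$P^T (r - r^+) = \zeta^+ - \tau (y^+ - y)$. Therefore
\begin{align*}
  L(y^+, r) - L(y^+, r^+) &= \tau^{-1} \langle P^T (r - r^+), \lambda - \lambda^+ \rangle - \tfrac12 \| r - r^+ \|^2 \\
  &\le \tau^{-1} \langle \zeta^+, \zeta - \zeta^+ \rangle - \tfrac12 \| r - r^+ \|^2, \\
  L(y^+, r^+) - L(y^*, r^+) &= \langle P^T r^+, y^* - y^+ \rangle \le \tau \langle y^+ - y, y^* - y^+ \rangle.
\end{align*}
Also $L(y^*, r^+) \le \delta^2 / 2$, and $\| \zeta^+ \|^2 \le 4 ( \tau \| y^+ - y \|^2 + \| r - r^+ \|^2 )$ because
$\tau \le 2$. Combining these inequalities one obtains
\[
  \frac{2 L(y^+, r) - \delta^2}{\tau} \le \| y - y^* \|^2 - \| y^+ - y^* \|^2 + \frac{\| \zeta \|^2}{\tau^2}
  - \Big( \frac{1}{\tau^2} + \frac{1}{4 \tau} \Big) \| \zeta^+ \|^2.
\]
Our schedule satisfies $(\tau^+)^{-2} \le \tau^{-2} + (4 \tau)^{-1}$. Summing over $l$ and using the fact that
$L(\cdot, r)$ is affine one gets
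\[
  \frac{n (n + 9)}{20} \big( \| r \|^2 - \delta^2 \big) \le \| y^* \|^2 + \frac{\| P^T r \|^2}{4} \le 20. \qedhere
\]
\end{proof}

\begin{remark}
The rule analysed in \cite[Theorem~1]{Dolgopolik} does not reach this order. It changes the penalty by factors
$(1 + \alpha_l)^{\pm 1}$ with $\sum \alpha_l < \infty$, so the penalties stay above some $\underline{\tau} > 0$ that does
not depend on the problem. For $n \ge \underline{\tau} / 4$ take two balls of radius $a$, where
$a^2 = \underline{\tau} / (4n)$ and $\| z \| = a$. Then $\delta = 0$. By induction from \eqref{eq:Step}, one has
$\lambda^l = 0$ and $\| y_i^l \| \le 1/2$, and each iteration multiplies $z - P y^l$ by
$\tau / (\tau + 2 a^2) \ge 1 - 1 / (2n)$. Hence $\| z - P y^l \|^2 \ge \underline{\tau} / (16 n)$ for all $l \le n$.
\end{remark}

\section{The limits of penalty adjustments: arbitrary methods}
\label{sect:General}

The matrices in Theorem~\ref{th:ADMM} commute, and a method with access to all functions of $Q_1$ can exploit this. Since
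the algorithms of \cite{Dolgopolik} begin by computing the square roots of $Q_1$ and $Q_2$, such access is a realistic
possibility. In this section we grant it to the method.

\subsection{The class of methods}
\label{subsect:Model}

Fix a set $\mathcal{R} \subseteq (0, + \infty)$ of permitted ratios. An \emph{$\mathcal{R}$-method} is a deterministic
procedure that knows $d$, $z_1$, $z_2$, learns about $Q_1, Q_2$ only through queries of the following two types, and
returns an estimate of $\delta$.
\begin{enumerate}
\item[(a)] For a chosen $i$ and $v \in \mathbb{R}^d$, it receives the distinct eigenvalues of $Q_i$ and the orthogonal
projections of $v$ onto the corresponding eigenspaces.
\item[(b)] For a chosen $v \in \mathbb{R}^d$ and $\tau_1, \tau_2 > 0$ with $\tau_2 / \tau_1 \in \mathcal{R}$, it receives
$M(\tau_1, \tau_2)^{-1} v$.
\end{enumerate}
Each query may depend on all previous answers, and all other computations are free. One query of type (a) yields
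$f(Q_i) v$ for all functions $f$ at once. It also yields the exact projection of $z_i + v$ onto $\mathcal{E}_i$, which has
the form $z_i + (I + \alpha Q_i)^{-1} v$ with $\alpha \ge 0$ determined by the answer.

Type (b) is the linear system of the ADMM. In the original variables its matrix is
\[
  H = \begin{pmatrix} I + \tau_1 Q_1 & - I \\ - I & I + \tau_2 Q_2 \end{pmatrix} = \Lambda + J J^T, \quad
  \Lambda = \diag(\tau_1 Q_1, \tau_2 Q_2), \quad J = \begin{pmatrix} I \\ - I \end{pmatrix}.
\]
With $M = M(\tau_1, \tau_2)$, the Woodbury formula gives
$H^{-1} = \Lambda^{-1} - \Lambda^{-1} J M^{-1} J^T \Lambda^{-1}$ and $M^{-1} = I - J^T H^{-1} J$. So solves with $H$ and
with $M$ are equivalent up to $O(1)$ queries of type (a). All four versions of the ADMM in \cite{Dolgopolik}, with any
starting point independent of $Q_1, Q_2$, are therefore $\{ 1 \}$-methods that use $O(1)$ queries per iteration. This
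remains true if one adds relaxation, momentum, restarts, or any deterministic penalty rule based on the iterates.
Alternating projections, and all deterministic methods that use the matrices only through products $Q_i v$, are
$\varnothing$-methods.

\subsection{Lower bounds}
\label{subsect:Lower}

\begin{theorem} \label{th:Lower}
Let $\mathcal{R}$ consist of $k \ge 0$ numbers, and put $\overline{k} = \max\{ k, 1/2 \}$. Let $n \ge 1$,
$d \ge 5n + 5$, and $\rho \ge 16$. For every $\mathcal{R}$-method that makes at most $n$ queries there is an admissible
problem in $\mathbb{R}^d$ on which its estimate differs from the distance by at least
\begin{equation} \label{eq:MainBound}
  \frac{1}{480} \, \rho^{- \overline{k}} \, e^{- 43 n / \sqrt{\rho}}.
\end{equation}
The ellipsoids in this problem are disjoint, and each has at most three different lengths of semiaxes. If
$\mathcal{R} = \{ 1 \}$, the condition numbers of $Q_1$ and $Q_2$ are at most $2 \rho$.
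\end{theorem}

With $\rho = 16 n^2$ bound \eqref{eq:MainBound} becomes $c (4n)^{- 2 \overline{k}}$, which gives the three lower bounds
listed in the Introduction. Since the ellipsoids are disjoint, the theorem also applies to the distance between their
boundaries, the second problem studied in \cite{Dolgopolik}.

\begin{proof}
\emph{Step 1: the ellipsoids.} The $k + 1$ intervals $(\sigma / \rho, \sigma \rho)$ with $\sigma = \rho^{2j - k}$,
$0 \le j \le k$, are disjoint. Choose $\sigma$ for which the interval contains no point of $\mathcal{R}$; for
$\mathcal{R} = \{ 1 \}$ take $\sigma = \rho$. Define $\mu$ by $\mu_2 / \mu_1 = \sigma$ and $\mu_+ = 1 / (2 \rho)$. Then
$\mu_- \ge \rho^{- k - 1} / 2$. Apply construction \eqref{eq:Problem} with $\beta = 2$, $\dim V_1 \ge n + 1$, and
$B_i(t) = \mu_i (I + \rho \Pi_i(t))$, where
\[
  \Pi_1(t) = \begin{pmatrix} 0 & 0 \\ 0 & 1 \end{pmatrix}, \qquad
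  \Pi_2(t) = \begin{pmatrix} t & \sqrt{t (1 - t)} \\ \sqrt{t (1 - t)} & 1 - t \end{pmatrix}
\]
are orthogonal projections. The eigenvalues of $A_i$ are $\mu_i$, $(1 + \rho) \mu_i$, and $\gamma_i \mu_i^2 / \mu_+^2$.
For $\sigma = \rho$ they lie in $[\mu_i, 2 \rho \mu_i]$, which gives the bound on the condition numbers.

Consider a query of type (b). Put $\alpha_i = \mu_i / \tau_i$ and $s = 1 + \alpha_1 + \alpha_2$. The block of
$M(\tau_1, \tau_2)$ at $t$ is $s I + \rho \alpha_1 \Pi_1 + \rho \alpha_2 \Pi_2$, and its inverse is
\begin{equation} \label{eq:Inverse}
  \frac{\big( s + \rho (\alpha_1 + \alpha_2) \big) I - \rho \alpha_1 \Pi_1 - \rho \alpha_2 \Pi_2}
  {s \big( s + \rho (\alpha_1 + \alpha_2) \big) (1 + \theta t)}, \qquad
  \theta = \frac{\rho^2 \alpha_1 \alpha_2}{s \big( s + \rho (\alpha_1 + \alpha_2) \big)}.
\end{equation}
The number $\alpha_1 / \alpha_2 = \tau_2 / (\sigma \tau_1)$ lies outside $(1 / \rho, \rho)$. Hence, whatever the size of
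the penalties,
\begin{equation} \label{eq:Pole}
  0 < \theta \le \frac{\rho \alpha_1 \alpha_2}{(\alpha_1 + \alpha_2)^2}
  \le \rho \min\Big\{ \frac{\alpha_1}{\alpha_2}, \frac{\alpha_2}{\alpha_1} \Big\} \le 1.
\end{equation}
In contrast, the pole of $M(\mu)^{-1}$ is close to the origin. Formula \eqref{eq:Inverse} with
$\alpha_1 = \alpha_2 = 1$ gives
\begin{equation} \label{eq:Phi}
  \varphi(t) = \frac{3 + 2 \rho - \rho t}{9 + 6 \rho + \rho^2 t}
  = \Big( \frac13 + \frac{1}{\rho} \Big) \frac{p}{t + p} - \frac{1}{\rho}, \qquad
  p = \frac{9 + 6 \rho}{\rho^2} \le \frac{7}{\rho} < \frac12.
\end{equation}

\emph{Step 2: the effect of one query.} Given a sequence of queries, let $\theta_l$ be the number $\theta$ from
\eqref{eq:Inverse} if the $l$th query has type (b), and let $\theta_l = 0$ otherwise. Put
$q_l(t) = \prod_{j \le l} (1 + \theta_j t)$. Let $K_l \subseteq V_0$ be the space of all vectors of the form
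\[
  x(t) = \frac{\sqrt{\nu(t)}}{q_l(t)} \begin{pmatrix} f_1(t) \\ \sqrt{t (1 - t)} \, f_2(t) \end{pmatrix},
  \qquad \deg f_1 \le l, \quad \deg f_2 \le l - 1,
\]
where $f_1, f_2$ are polynomials and $f_2 = 0$ for $l = 0$. Then $u \in K_0$ and $K_l \subseteq K_{l + 1}$. The projection
$\Pi_1$ maps $(f_1, f_2)$ to $(0, f_2)$, while $\Pi_2$ maps it to $(t f, f)$ with $f = f_1 + (1 - t) f_2$.

Every vector in the answer to a query at $v$ has the form $X v$, where $X$ is a spectral projection of $Q_i$ or the
matrix $M(\tau_1, \tau_2)^{-1}$. Each such $X$ preserves $V_0$ and is scalar on $V_1$. On $V_0$ it equals $0$, $\Pi_i$,
$I - \Pi_i$, or \eqref{eq:Inverse}. Thus the operators $X$ of the $(l + 1)$th query map $K_l$ into $K_{l + 1}$.

\emph{Step 3: rotation.} We may suppose that the method makes exactly $n$ queries. We construct orthogonal matrices $U_l$
with $U_l z = z$ and subspaces $N_l \subseteq V_1$ with $e \in N_l$ and $\dim N_l = l + 1$ that have the following
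property. On the problem with matrices $U_l Q_i U_l^T$ and centres $0, z$, the vectors in the first $l$ queries and in
their answers lie in $U_l W_l$, where $W_l = K_l \oplus N_l$. Note that $z \in W_l$.

Start with $U_0 = I$ and the line $N_0$ spanned by $e$. For $l < n$ let $v$ be the vector in the next query, and write
$U_l^T v = v' + v''$ with $v' \in W_l$ and $v'' \perp W_l$. Choose a unit vector $e' \in V_1$ orthogonal to $N_l$ and an
orthogonal matrix $O$ that fixes $W_l$ pointwise and maps $\| v'' \| e'$ to $v''$. Put $U_{l + 1} = U_l O$ and
$N_{l + 1} = N_l \oplus \mathbb{R} e'$. If both $x$ and $X x$ lie in $W_l$, then $O X O^T x = X x$. Therefore the first
$l$ answers are unchanged, and so is the next query. Now $U_{l + 1}^T v = v' + \| v'' \| e'$ lies in
$K_l \oplus N_{l + 1}$. By Step~2 the answer lies in $U_{l + 1} W_{l + 1}$, as required.

\emph{Step 4: a second problem with the same answers.} By \eqref{eq:Pole}, Lemma~\ref{lem:Weights} applies to
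$q = q_n^2$. Let $D$ be the corresponding operator from Lemma~\ref{lem:Pair}. For $x \in W_n$ one has
\[
  \| x(t) \|^2 = \nu(t) \, \frac{f_1(t)^2 + t (1 - t) f_2(t)^2}{q(t)},
\]
and the numerator has degree at most $2n$. Hence $D$ is an isometry on $W_n$, and there is an orthogonal matrix $O$ that
coincides with $D$ on $W_n$. Since $D$ commutes with every operator $X$, one has
\[
  O^T X O x = O^T D X x = X x \qquad \text{whenever } x \in W_n \text{ and } X x \in W_n.
\]
Consequently, the method receives the same answers on the problems with matrices $U_n Q_i U_n^T$ and
$U_n O^T Q_i O U_n^T$, both with centres $0, z$. The distance in the first problem is $\delta > 0$. The map $O U_n^T$
takes the second problem to the one with matrices $Q_i$ and centres $0, Dz$, so its distance is $\delta'$.

\emph{Step 5: the gap.} Put $E = e^{- 43 n / \sqrt{\rho}}$. Lemma~\ref{lem:Pair}(ii), together with \eqref{eq:Phi},
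\eqref{eq:Detect}, the equality $\sum \psi(t) = 0$, and the inequality $16 \sqrt{7} < 43$, gives
$(\delta')^2 \ge \delta^2 + \Delta$ with $\Delta = \mu_- E / 60$. Since $\delta^2 + \Delta \le \mu_+^2 + \mu_-$, one
obtains
\[
  \delta' - \delta \ge \frac{\Delta}{2 \sqrt{\delta^2 + \Delta}}
  \ge \frac{E}{120} \cdot \frac{\mu_-}{\sqrt{\mu_+^2 + \mu_-}}.
\]
The last fraction increases with $\mu_-$, so we may replace $\mu_-$ by $\rho^{- k - 1} / 2$. Its denominator is then at
most $\rho^{-1}$ for $k \ge 1$ and at most $\rho^{-1/2}$ for $k = 0$. In both cases
$\delta' - \delta \ge E \rho^{- \overline{k}} / 240$. The method returns the same number on the two problems, so on one of
them its error is at least half of this gap.
\end{proof}

\subsection{Methods attaining the bounds}
\label{subsect:Upper}

We use the accelerated scheme of \cite[Section~2.3]{Nesterov} and \cite{BeckTeboulle} in the following form, where
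$\| y \|_G^2 = \langle y, G y \rangle$ for a positive definite matrix $G$.

\begin{lemma} \label{lem:Accelerated}
Let $\Psi$ be a proper convex function with a minimiser $y^*$. Suppose that for every $w$ a closed convex function
$\ell_w$ satisfies $\ell_w(y) \le \Psi(y) \le \ell_w(y) + \frac12 \| y - w \|_G^2$ for all $y$. Choose $v^0 = y^0$ with
$\Psi(y^0) < \infty$, put $\vartheta_l = 2 / (l + 2)$, and define
\[
  w = (1 - \vartheta_l) y^l + \vartheta_l v^l, \quad
  y^{l + 1} = \argmin_y \Big\{ \ell_w(y) + \frac12 \| y - w \|_G^2 \Big\}, \quad
  v^{l + 1} = y^l + \frac{y^{l + 1} - y^l}{\vartheta_l}.
\]
Then $\Psi(y^N) - \Psi(y^*) \le 2 \| y^0 - y^* \|_G^2 / N^2$ for all $N \ge 1$.
\end{lemma}

\begin{proof}
Strong convexity of the subproblem gives
$\Psi(y^{l + 1}) + \frac12 \| y - y^{l + 1} \|_G^2 \le \Psi(y) + \frac12 \| y - w \|_G^2$ for all $y$. Take
$y = (1 - \vartheta_l) y^l + \vartheta_l y^*$ and put $\Delta_l = \Psi(y^l) - \Psi(y^*)$. Then
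\[
  \frac{\Delta_{l + 1}}{\vartheta_l^2} + \frac12 \| v^{l + 1} - y^* \|_G^2
  \le \frac{1 - \vartheta_l}{\vartheta_l^2} \Delta_l + \frac12 \| v^l - y^* \|_G^2.
\]
These inequalities telescope, since $\vartheta_0 = 1$ and
$(1 - \vartheta_l) / \vartheta_l^2 \le 1 / \vartheta_{l - 1}^2$.
\end{proof}

\begin{theorem} \label{th:Upper}
For every $N \ge 1$ there is a $\varnothing$-method that makes $O(N)$ queries and, for every admissible problem, finds
$y \in Y$ with $\| z - P y \| \le \delta + 4 / N$. There is also a $\{ 1 \}$-method that makes $O(N)$ queries, uses only
the penalty $\tau_1 = \tau_2 = N^{-2}$, and, for every admissible problem, finds $y \in Y$ with
$\| z - P y \| \le \delta + 49 / N^2$.
\end{theorem}

\begin{proof}
First apply Lemma~\ref{lem:Accelerated} to the sum of $F$ and the indicator function of $Y$, with $G = 2I$ and $y^0 = 0$.
The function $\ell_w$ is obtained by linearising $F$, so only products with $P$ and $P^T$ are needed. After $N$ steps one
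has a point $\widehat{y} \in Y$ with
\begin{equation} \label{eq:Warm}
  \| P (\widehat{y} - y^*) \|^2 \le \| z - P \widehat{y} \|^2 - \delta^2 \le 16 / N^2,
\end{equation}
where the first inequality follows from the optimality of $y^*$. This proves the first statement.

Now put $\tau = N^{-2}$, $G = I + P^T P / \tau$, and
\[
  \Psi(y) = \Phi(y) + \frac12 \sum_{i = 1}^2 \max\{ \| y_i \|^2 - 1, 0 \}, \qquad
  \Phi(y) = \sqrt{\| z - P y \|^2 + \tau^2}.
\]
Projecting $y$ onto $Y$ changes $\Phi(y)$ by at most $\sum_i \max\{ \| y_i \| - 1, 0 \}$, which does not exceed the second
term of $\Psi(y)$. Hence $\Phi(\proj_Y y) \le \Psi(y)$, and $y^*$ minimises $\Psi$. Define $\ell_w$ by linearising $\Phi$
and both functions $\| y_i \|^2$ at $w$, keeping the maxima. Since $0 \preceq \nabla^2 \Phi \preceq P^T P / \tau$, the
assumption of Lemma~\ref{lem:Accelerated} holds.

Write each $\max\{ a, 0 \}$ as the maximum of $b_i a$ over $b_i \in [0, 1]$. By the minimax theorem the subproblem has the
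solution
\[
  y^{l + 1} = w - G^{-1} \big( \nabla \Phi(w) + b_1 (w_1, 0) + b_2 (0, w_2) \big),
\]
where $(b_1, b_2)$ maximises a concave quadratic function over $[0, 1]^2$. Its coefficients are known once $G^{-1}$ has
been applied to $\nabla \Phi(w)$, $(w_1, 0)$, and $(0, w_2)$. Since $G^{-1} = I - \tau^{-1} P^T M(\tau, \tau)^{-1} P$, a
step takes $O(1)$ queries.

Start from $y^0 = \widehat{y}$. By \eqref{eq:Warm} one has $\| y^0 - y^* \|_G^2 \le 8 + 16$. Therefore $y = \proj_Y y^N$
satisfies
\[
  \| z - P y \| \le \Psi(y^N) \le \delta + \tau + \frac{48}{N^2} = \delta + \frac{49}{N^2}. \qedhere
\]
\end{proof}

The remaining upper bounds follow by maximising the dual function directly.

\begin{proposition} \label{prop:Dual}
Let $0 < \varepsilon \le 1/2$. For admissible problems the distance can be found within $\varepsilon$
\begin{enumerate}
\item[(i)] with $O(\log(1 / \varepsilon))$ queries, if $\mathcal{R} = (0, + \infty)$;
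\item[(ii)] with $O(\varepsilon^{-1/(2k)} \log^2(1 / \varepsilon))$ queries, if $k \ge 1$,
$\chi = (6 / \varepsilon)^{1/k}$, and $\mathcal{R} = \{ \chi^{2j - 1 - k} \mid 1 \le j \le k \}$;
\item[(iii)] with $O(\sqrt{\kappa} \log^2(1 / \varepsilon))$ queries, if $\mathcal{R} = \varnothing$ and the condition
numbers of $Q_1, Q_2$ are at most $\kappa$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $a = \varepsilon / 3$ and $C = \{ \mu \in [a^2, 6]^2 \mid a / 2 \le \mu_2 / \mu_1 \le 2 / a \}$. The minimum in
\eqref{eq:Dual} defines $g$ for all $\mu \ge 0$. By Slater's condition $g(\mu^*) = \delta^2$ for some $\mu^* \ge 0$, and
the KKT conditions give $\mu_i^* = \| A_i^{1/2} (z - P y^*) \| \le \delta \le 4$. The point
$\mu^* + a (\delta + a) (1, 1)$ lies in $C$, and $g(\mu) + \mu_1 + \mu_2$ is nondecreasing in each variable. Hence
$\delta^2 - 2 a (\delta + a) \le \max_C g \le \delta^2$. It suffices to find a number $v$ with
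$|v - \max_C g| \le a^2$. Indeed, then $(\delta - 3a)(\delta + a) \le v \le \delta^2 + a^2$, so
$\sqrt{\max\{ v, 0 \}}$ differs from $\delta$ by at most $3a$.

Starting from the polygon $C$, repeat the following step. At the centroid $\mu^j$ of the current polygon find $r$ such
that $\xi = z - M(\mu^j) r$ has norm at most $a$. Put $y = y(\mu^j, r)$ and
\[
  \ell_j(\mu) = \| z - P y \|^2 + \sum_{i = 1}^2 \mu_i (\| y_i \|^2 - 1).
\]
This affine function satisfies $\ell_j \ge g$ and $\ell_j \ge -12$ on $C$. Since $z - P y = r + \xi$, a direct computation
gives $\ell_j(\mu^j) - g(\mu^j) = \| \xi \|^2 - \langle \xi, M(\mu^j)^{-1} \xi \rangle \le a^2$. If $\ell_j$ is constant,
return its value. Otherwise discard the points at which $\ell_j < \ell_j(\mu^j)$. A cut through the centroid retains at
most $5/9$ of the area \cite{Grunbaum}.

Let $v = \max_j \ell_j(\mu^j)$, so that $v \le \max_C g + a^2$. Suppose that $g(\mu') > v + a^2$ for some $\mu' \in C$,
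and put $s = a^2 / 28$. Since $v + a^2 < 16$, on the set $(1 - s) \mu' + s C$ every $\ell_j$ exceeds
$(1 - s)(v + a^2) - 12 s \ge v$. So no point of this set has been discarded. Its area is $s^2$ times that of $C$, which
is impossible after $O(\log(1 / a))$ steps.

It remains to count the queries needed to find $r$. In case (i) one query suffices. In case (ii) choose a permitted pair
with $\tau_1 = \mu_1^j$ and $\tau_2 / \mu_2^j \in [1 / \chi, \chi]$. The spectrum of $M(\tau_1, \tau_2)^{-1} M(\mu^j)$
lies in $[1, \chi]$ or in $[1 / \chi, 1]$. Since $I \preceq M(\mu^j) \preceq (1 + 2 / a^2) I$, the preconditioned conjugate
gradient method finds $r$ in $O(\sqrt{\chi} \log(1 / a))$ steps. In case (iii) the condition number of $M(\mu^j)$ is at
most $\kappa$, and the conjugate gradient method without preconditioning takes $O(\sqrt{\kappa} \log(1 / a))$ steps.
\end{proof}

\begin{remark}
Theorem~\ref{th:Lower} with $\rho = \kappa / 2$ shows that on problems with condition numbers at most $\kappa$, where
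$\kappa \ge 32$, every $\{ 1 \}$-method needs at least
\[
  \frac{\sqrt{\kappa}}{61} \ln \frac{1}{240 \kappa \varepsilon}
\]
queries in the worst case over all dimensions. Compare this with Proposition~\ref{prop:Dual}(iii). For
$\varepsilon \le (240 \kappa)^{-2}$, exact solution of the linear systems of the ADMM, with any penalties, saves at most a
factor of order $\log(1 / \varepsilon)$ over a method that never solves them.
\end{remark}

\section{Conclusions}

For the ADMM of \cite{Dolgopolik} started from zero, the best possible penalty rule gives a worst-case error of exact
order $n^{-2}$ in the objective function, when averaging of the iterates is allowed. For arbitrary deterministic methods
based on the same linear systems and on functions of the individual matrices, the worst-case error in the distance is of
exact order $n^{-2}$, and one factorisation attains it. No finite set of ratios of penalties fixed in advance gives
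linear convergence uniformly over admissible problems, whereas a freely adjustable ratio does.

Our lower bounds need a dimension that grows linearly with the number of steps, and Theorem~\ref{th:Lower} does not cover
randomised methods or methods that inspect the entries of the matrices. We also leave open whether the unmodified
iteration \eqref{eq:ADMM}, with some penalty rule, can match Theorem~\ref{th:Upper} for nearly touching ellipsoids. For
such ellipsoids Proposition~\ref{prop:Schedule} bounds the error in the distance only by $O(1/n)$.

\begin{thebibliography}{99}

\bibitem{BeckTeboulle} A.~Beck and M.~Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse
problems. \emph{SIAM J. Imaging Sci.}, 2:183--202, 2009.

\bibitem{CarmonDuchi} Y.~Carmon and J.~C. Duchi. Analysis of Krylov subspace solutions of regularized nonconvex quadratic
problems. arXiv:1806.09222, 2018.

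\bibitem{ChambollePock} A.~Chambolle and T.~Pock. A first-order primal-dual algorithm for convex problems with
applications to imaging. \emph{J. Math. Imaging Vision}, 40:120--145, 2011.

\bibitem{ChenSun} K.~Chen, D.~Sun, Y.~Yuan, G.~Zhang, and X.~Zhao. ADMM fails to achieve an $O(K^{-1})$ ergodic KKT
residual bound. arXiv:2608.16610, 2026.

\bibitem{DavisYin} D.~Davis and W.~Yin. Convergence rate analysis of several splitting schemes. In \emph{Splitting
Methods in Communication, Imaging, Science, and Engineering}. Springer, 2016.

\bibitem{Dolgopolik} M.~V. Dolgopolik. The alternating direction method of multipliers for finding the distance between
ellipsoids. \emph{Appl. Math. Comput.}, 409:126387, 2021.

\bibitem{GiselssonBoyd} P.~Giselsson and S.~Boyd. Linear convergence and metric selection for Douglas--Rachford splitting
and ADMM. \emph{IEEE Trans. Automat. Control}, 62:532--544, 2017.

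\bibitem{Grunbaum} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J.
Math.}, 10:1257--1261, 1960.

\bibitem{Halmos} P.~R. Halmos. Two subspaces. \emph{Trans. Amer. Math. Soc.}, 144:381--389, 1969.

\bibitem{HeYangWang} B.~S. He, H.~Yang, and S.~L. Wang. Alternating direction method with self-adaptive penalty
parameters for monotone variational inequalities. \emph{J. Optim. Theory Appl.}, 106:337--356, 2000.

\bibitem{JiaCaiHan} Z.~Jia, X.~Cai, and D.~Han. Comparison of several fast algorithms for projection onto an ellipsoid.
\emph{J. Comput. Appl. Math.}, 319:320--337, 2017.

\bibitem{Lozenski} L.~Lozenski, M.~T. McCann, and B.~Wohlberg. An adaptive multiparameter penalty selection method for
multiconstraint and multiblock ADMM. Preprint, 2025.

\bibitem{NemirovskyYudin} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in
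Optimization}. Wiley, 1983.

\bibitem{Nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{OuyangXu} Y.~Ouyang and Y.~Xu. Lower complexity bounds of first-order methods for convex-concave bilinear
saddle-point problems. \emph{Math. Program.}, 185:1--35, 2021.

\bibitem{TianYuan} W.~Tian and X.~Yuan. An alternating direction method of multipliers with a worst-case $O(1/n^2)$
convergence rate. \emph{Math. Comp.}, 88:1685--1713, 2019.

\bibitem{WoodworthSrebro} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In
\emph{Advances in Neural Information Processing Systems 29}, 2016.

\bibitem{XuFigueiredoGoldstein} Z.~Xu, M.~Figueiredo, and T.~Goldstein. Adaptive ADMM with spectral penalty parameter
selection. In \emph{Proceedings of AISTATS}, 2017.

\bibitem{PerConstraint} Accelerating convergence of ADMM for quadratic programming through per-constraint penalty
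adaptation. arXiv:2612.18827, 2026.

\bibitem{Online} Online penalty parameter adaptation for ADMM: from convex theory to nonconvex AI workloads.
arXiv:2612.08436, 2026.

\end{thebibliography}

\end{document}
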